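\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Sk}{\textit{SkewScore}}
\newcommand{\CS}{\textit{CSkew}}

\title{A Conditional Skewness Criterion for Causal Discovery\\ with Symmetric Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model $Y=f(X)+\sigma(X)N$ with symmetric noise, the score of the data distribution is unskewed along the effect. Lin et al.\ use this to orient the edge, under the assumption that the corresponding moment along the cause is nonzero. We show that, for every mechanism, this moment vanishes on an uncountable dense set of cause densities. We then replace it by a conditional skewness that dominates it, and remove the assumption. For every bounded, positive $C^1$ mechanism, the new statistic is positive along the cause unless the joint density has one of two explicit forms or the cause density belongs to a countable set. Neither kind of exception can be dropped, and the countable set can be infinite. No location-scale structure is needed: the effect only has to be symmetric given the cause. For Gaussian and other log-polynomial noise we list every failure. The results extend to directed acyclic graphs and to a class of latent confounders of arbitrary strength.
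\end{abstract}

\section{Introduction}

Conditional independences determine a causal graph only up to Markov equivalence. Functional causal models go further by restricting the law of an effect given its causes, so that the restriction fails in the reverse direction. Additive noise \citep{hoyer} and location-scale noise \citep{immer,strobl} are standard choices. Both require the conditional law of the effect to have the same shape at every value of the cause.

\citet{lin} proposed to use its symmetry instead. For a heteroscedastic symmetric noise model (HSNM) with density $p$, their Theorem~1 states that $\E[(\partial_y\log p)^3]=0$ and, under their Assumption~1, that $\E[(\partial_x\log p)^3]\neq0$. That assumption is the second inequality, written as an integral in the model parameters. They support it by giving conditions under which it holds for almost every $f$ in a finite-dimensional space. It remains to understand when symmetry really does reveal the direction.

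In this work we answer that question up to a countable set. We condition the third moment of the score on the other variables and on the distance to the conditional median. The resulting statistic, $\CS$, is at least as large as theirs, and it still vanishes along the effect. Our main result, Theorem~\ref{thm:main}, fixes an arbitrary mechanism. Apart from countably many cause densities, $\CS$ vanishes along the cause exactly when the joint density has one of two explicit forms. The shape of the noise may vary freely with the cause, and only one derivative is assumed. By contrast, the unconditional moment vanishes for a dense, uncountable set of causes (Proposition~\ref{prop:dense}).

In two common settings we eliminate the countable set (Theorem~\ref{thm:explicit}). For instance, with Gaussian noise the criterion fails only if $(X,Y)$ is jointly Gaussian or if $p_X$, $f$ and $\sigma$ are symmetric about a common point. We also identify the sinks of a directed acyclic graph (DAG), and we study a model with a latent confounder. All results concern the population distribution.

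\section{Related Work}

\textbf{Heteroscedastic Noise Models.} For a fixed additive noise mechanism, \citet{hoyer} confine the log densities of non-identifiable causes to a three-dimensional space, and \citet{zhang} list the non-identifiable cases. We follow the former in fixing the mechanism and solving for the cause. \citet{khemakhem} treat location-scale models with Gaussian noise in both directions. For general noise, \citet{immer} and \citet{strobl} derive a differential equation that reversible models must satisfy, and \citet{xia} extend the theory to DAGs with bounded variables. \citet{klippert} develop an estimator for skewed noise. These works compare the true model with a reverse model of fixed noise shape. A criterion based on symmetry has to exclude a larger class, in which the reverse conditional has an arbitrary symmetric shape at each value of the effect.

\textbf{Causal Discovery with the Score.} \citet{rolland} order the variables by repeatedly removing a sink found from the score. \citet{xi} and \citet{chen} go beyond location-scale noise by restricting how conditional quantiles move with the cause. The closest work to ours is \citet{lin}, from which we take the idea of measuring symmetry by the cube of the score.

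\textbf{Symmetric Conditional Distributions.} \citet{heyde} characterizes the normal law by the conditional symmetry of one linear form given another. \citet[Theorem~3]{barnes} prove that, for $Y=X+N$ with Gaussian $N$, only Gaussian $X$ makes $X\mid Y$ symmetric. They allow arbitrary laws of $X$; we assume a density and allow arbitrary mechanisms. Two of our lemmas have antecedents. Lemma~\ref{lem:pencil} is a version, for a restricted range of midpoints, of a result of \citet{balogh}. Lemma~\ref{lem:web} is closely related to Bol's theorem on linear three-webs that contain a pencil of lines \citep[see][Section~1]{agafonov}. We prove both in the form needed here.

\section{Problem Setup and Preliminaries}

\textbf{Symbols and notations.} We write $x_{-j}$ for $x$ without its $j$th coordinate, and $S_j=\partial_{x_j}\log p$ for the $j$th component of the score. A function $h$ is \emph{symmetric about $c$} if $h(2c-x)=h(x)$, and \emph{symmetric} if this holds for some $c$. Countable sets may be finite or empty. Put
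\[
C_0(u)=u^2,\qquad C_\omega(u)=\cosh(\omega u)\ \ (\omega>0),\qquad
V_\lambda=\{h:h'''=\lambda h'\},\qquad \V=\bigcup_{\lambda\in\R}V_\lambda .
\]

\subsection{Symmetric Mechanisms}

A \emph{mechanism} is a bounded, positive function $k(y\mid x)$ in $C^1(\R^2)$ that is a probability density in $y$ for every $x$. It is \emph{symmetric} if every $k(\cdot\mid x)$ is symmetric. A \emph{cause density} is any positive $C^1$ density $p_X$ on $\R$. The joint density is
\begin{equation}\label{eq:joint}
p(x,y)=p_X(x)\,k(y\mid x).
\end{equation}
The HSNM is the special case
\begin{equation}\label{eq:hsnm}
Y=f(X)+\sigma(X)N,\qquad k(y\mid x)=\frac1{\sigma(x)}\,q\Big(\frac{y-f(x)}{\sigma(x)}\Big),
\end{equation}
where $f,\sigma\in C^1$, $\sigma\ge r>0$, and $N$ is independent of $X$ with an even, positive, bounded $C^1$ density $q$. These conditions follow from those of \citet{lin}; in particular, their condition $\int|q'|^3/q^2<\infty$ gives $\int|q'|<\infty$, so $q$ is bounded. On a DAG the model is
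\begin{equation}\label{eq:dag}
X_i=f_i(X_{\pa(i)})+\sigma_i(X_{\pa(i)})N_i,\qquad i=1,\dots,d,
\end{equation}
with independent noises of densities $q_i$ and the same regularity. We denote the conditional density of $X_i$ given its parents by $k_i$.

\subsection{Conditional Skewness of the Score}

The statistic of \citet{lin} is $\Sk_j(p)=|\E[S_j^3]|$. Asymmetries of opposite signs can cancel in this expectation. The following definition prevents that.

\begin{definition}
Let $m_j(x_{-j})$ be the median of $X_j$ given $X_{-j}=x_{-j}$, and let $\tilde x$ be $x$ with $x_j$ replaced by $2m_j(x_{-j})-x_j$. The \emph{conditional skewness of the score} is
\[
\CS_j(p)=\frac12\int\big|(pS_j^3)(x)+(pS_j^3)(\tilde x)\big|\,dx\ \in[0,\infty].
\]
\end{definition}

Suppose that $\E|S_j|^3<\infty$, and put $T_j=(X_{-j},|X_j-m_j(X_{-j})|)$. Pairing $x$ with $\tilde x$ gives
\begin{equation}\label{eq:dom}
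\CS_j(p)=\sup_{|w|\le1}\E[S_j^3\,w(T_j)]=\E\big|\E[S_j^3\mid T_j]\big|\ \ge\ \Sk_j(p).
\end{equation}
The median can be computed from $S_j$ by one-dimensional integration, because $p(x_j\mid x_{-j})\propto\exp\int S_j\,dx_j$.

\begin{lemma}\label{lem:sym}
In models \eqref{eq:joint} and \eqref{eq:dag}, $m_j$ is continuous, and $\CS_j(p)=0$ if and only if $p(\cdot\mid x_{-j})$ is symmetric for every $x_{-j}$.
\end{lemma}

The proof is in Appendix~\ref{app:basic}, together with that of the next proposition, which shows why the statistic has to be changed.

\begin{proposition}\label{prop:dense}
Let $k$ be any mechanism, and let $p_X$ be a cause density with $\E|S_x|^3<\infty$. For every $\delta>0$ there are uncountably many cause densities $p_X^*$ with $\|\log p_X^*-\log p_X\|_\infty<\delta$ and $\Sk_x(p_X^*k)=0$.
\end{proposition}

\section{Causal Discovery with the Conditional Skewness Criterion}

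\subsection{Identification}

We start with two variables. In each of the following cases $X\mid Y$ is visibly symmetric.
\begin{itemize}
\item[\textbf{(E)}] \emph{Exchangeable form.} There are $C^1$ functions $b>0$, $\varphi>0$ and $\gamma$ such that
\[
p(x,y)=b(y)\,\varphi(x)\,\varphi(\gamma(y)-x).
\]
\item[\textbf{(Q)}] \emph{Quadratic or hyperbolic form.} There are constants $c\in\R$ and $\omega\ge0$ such that, for each $y$, either $p(\cdot\mid y)$ is symmetric about $c$, or
\[
p(x\mid y)\propto\exp\{-A(y)\,C_\omega(x-m(y))\}\quad\text{for some }A(y)>0,\ m(y)\in\R .
\]
\end{itemize}
An instance of (E) is $Y=X+N$ with $X$ and $N$ identically distributed. Form (Q) includes the bivariate Gaussian. It also includes the \emph{mirror case}, in which $p(2c-x,y)=p(x,y)$ for all $x,y$. For an HSNM, the mirror case means that $p_X$, $f$ and $\sigma$ are all symmetric about $c$.

\begin{theorem}\label{thm:main}
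Let $k$ be a symmetric mechanism and let $p=p_Xk$.
\begin{enumerate}
\item For every cause density, $\CS_y(p)=0$.
\item There is a countable set $\mathcal C(k)$ such that, for every cause density $p_X\notin\mathcal C(k)$,
\[
\CS_x(p)>0\quad\Longleftrightarrow\quad p\text{ has neither form \textup{(E)} nor form \textup{(Q)}}.
\]
\end{enumerate}
Part 2 also holds for mechanisms that are not symmetric.
\end{theorem}

The proof is in Appendix~\ref{app:main}. It shows that, outside the mirror case, a cause with $\CS_x=0$ is given by an explicit formula with two real parameters. Isolated parameter values make up $\mathcal C(k)$. At any other value the cause can be deformed to infinite order without destroying the symmetry of $X\mid Y$, and this forces (E) or (Q).

By \eqref{eq:dom}, the new criterion succeeds whenever that of \citet{lin} does. By Lemma~\ref{lem:sym}, when it fails both conditionals are symmetric, so no test of conditional symmetry can succeed.

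Call $k$ \emph{rigid} if no cause density gives form (E) or (Q). For a rigid mechanism the criterion fails for only countably many causes. Rigidity can be verified from two of the functions $h_y(x)=\partial_y\log k(y\mid x)$. It is enough that
\begin{equation}\label{eq:test}
\begin{gathered}
\text{some $h_y$ is neither symmetric nor in $\V$, and}\\
\text{some $h_{y'}$ is not of the form $a_1h_y(\cdot+a_2)+a_3$ with constants $a_i$}
\end{gathered}
\end{equation}
(see the end of Appendix~\ref{app:main}). The next two examples show that the exceptions in Theorem~\ref{thm:main} are needed.

\begin{example}[Form (E) in a nonlinear HSNM]\label{ex:tanh}
Take $f=\tanh$, $\sigma^2=2-\tanh^2$, and Student noise $q(u)\propto(1+u^2)^{-\kappa}$ with $\kappa>1$. Then $k\propto\sigma^{2\kappa-1}(y^2-2y\tanh x+2)^{-\kappa}$. For any $a\in\R$, the cause $p_X\propto\sigma^{1-2\kappa}[\cosh x\cosh(x-a)]^{-\kappa}$ gives
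\[
p(x\mid y)\propto[\cosh(x-a)\cosh(\beta(y)-x)]^{-\kappa},\qquad \tanh\beta(y)=\frac{2y}{y^2+2}.
\]
This is (E) with $\gamma=\beta+a$.
\end{example}

\begin{example}[$\mathcal C(k)$ can be infinite]
Let $k(y\mid x)=\exp\{-(y-x)^4+\cos x\cos(y-x)\}/c(x)$, where $c(x)$ normalizes. This mechanism is symmetric. For $n\in\mathbb Z$, the cause $p_X\propto c(x)e^{-(x-2\pi n)^4}$ makes $p$ invariant under $x\mapsto y+2\pi n-x$, so $\CS_x(p)=0$. The centre moves with $y$ and $\log p$ has quartic growth in $x$, so (Q) fails. Form (E) would require $\gamma=y+2\pi n$, and then $\partial_x\partial_y\log p$ would be a function of $y-x$. But it equals $12(y-x)^2+\cos(2x-y)$.
\end{example}

In the following settings there is no countable set to exclude.

\begin{theorem}\label{thm:explicit}
\begin{enumerate}
\item Let $k$ be a mechanism with $\sup_x|\partial_y\log k(y\mid x)|<\infty$ for every $y$; for example, an HSNM in which $f$ or $q'/q$ is bounded. Suppose that $\E e^{a|X|}<\infty$ for all $a$. Then $\CS_x(p)=0$ exactly in the mirror case.
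\item In the HSNM \eqref{eq:hsnm}, suppose that $\log q$ is a polynomial. Then $\CS_x(p)=0$ exactly in the following cases:
\begin{enumerate}
\item the mirror case;
\item $(X,Y)$ is jointly Gaussian;
\item $\sigma$ is constant, $f$ is affine, and $f(X)$ has the law of $\sigma N$ plus a constant.
\end{enumerate}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:explicit}. Part 1 covers a Gaussian cause with Student or logistic noise, for all $f$ and $\sigma$. Example~\ref{ex:tanh} shows that finiteness of some exponential moments would not suffice.

We now turn to several variables. A \emph{slice} of the edge $j\to i$ is the bivariate mechanism obtained from $k_i$ by fixing all parents other than $X_j$. A set $A$ of nodes is \emph{ancestral} if it contains the parents of its members; we write $p_A$ for its marginal density.

\begin{corollary}\label{cor:dag}
In model \eqref{eq:dag}, suppose that every edge has a rigid slice. For each node $j$ there is a countable set $\mathcal C_j$, determined by $f_j$, $\sigma_j$ and the conditional densities of the children of $j$, with the following property. If $q_j\notin\mathcal C_j$ for all $j$, then for every ancestral set $A$ and every $j\in A$,
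\begin{equation}\label{eq:sink}
\CS_j(p_A)=0\quad\Longleftrightarrow\quad j\text{ has no child in }A.
\end{equation}
Suppose instead that all $\log q_i$ are polynomials, and that every edge has a slice in which $(f_i,\sigma_i)$ is neither symmetric about a common point nor of the form (affine, constant). Then \eqref{eq:sink} holds without exceptions.
\end{corollary}

The proof is in Appendix~\ref{app:dag}.

\subsection{Algorithm}

Corollary~\ref{cor:dag} can be used in the ordering scheme of \citet{rolland} and \citet{lin}. Start with $A=\{1,\dots,d\}$. Remove a node that minimizes $\CS_j(p_A)$, place it before the nodes already removed, and repeat. By \eqref{eq:sink}, each removed node is a sink of $A$. Hence $A$ stays ancestral and the output is a topological order.

Then draw $j\to i$ when $j$ precedes $i$ and $X_i$ depends on $X_j$ given the other predecessors of $i$. Under either hypothesis of the corollary, $k_i$ depends on each parent. At the population level, the procedure therefore returns the true DAG.

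\section{Case Study: A Latent Confounder of Arbitrary Strength}

A hidden common cause usually destroys the location-scale form, but it may preserve symmetry. Let $Z$ be unobserved and arbitrarily dependent on $X$, and let
\[
Y=F(X,Z)+\sigma(X,Z)N,\qquad\sigma\ge r>0,
\]
where $N$ is independent of $(X,Z)$ and has a density $q$ as in \eqref{eq:hsnm}.

\begin{proposition}\label{prop:latent}
Suppose that, for some continuous $f$, the pairs $(F-f(X),\sigma)$ and $(f(X)-F,\sigma)$ have the same conditional law given $X$. Assume that $p$ and $p_X$ are positive and $C^1$, that $q'/q$ is bounded, and that $\E e^{a|X|}<\infty$ for all $a$. If $p_X$ and $f$ have no common centre of symmetry, then $\CS_y(p)=0<\CS_x(p)$.
\end{proposition}

The proof is in Appendix~\ref{app:dag}. The first hypothesis holds whenever the confounder acts on $Y$ only through the scale. It also holds if $F=f_0(X)+\beta Z$, $\sigma=\sigma(X)$ and $(X,Z)$ is jointly Gaussian. The corresponding result of \citet{lin} allows more general additive confounders, but requires a sufficiently strong direct effect. No such threshold appears here.

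\section{Conclusion}

Conditional symmetry, measured through the score, determines the causal direction outside two explicit forms and a countable set of causes. For log-polynomial noise, and for light-tailed causes when the mechanism has bounded score, the failures are known exactly. For a general mechanism we do not list the members of the countable set. We also leave open the estimation of $\CS$ from finite samples.

\begin{thebibliography}{99}\small
\bibitem[Agafonov(2017)]{agafonov} S.~I. Agafonov. Projective invariants of linear 3-webs and Gronwall's conjecture. arXiv:1708.01996, 2017.
\bibitem[Balogh et~al.(2016)]{balogh} Z.~M. Balogh, O.~O. Ibrogimov, and B.~S. Mityagin. Functional equations and the Cauchy mean value theorem. \emph{Aequationes Mathematicae}, 2016. arXiv:1508.00329.
\bibitem[Barnes et~al.(2023)]{barnes} L.~P. Barnes, A.~Dytso, J.~Liu, and H.~V. Poor. $L^1$ estimation: On the optimality of linear estimators. arXiv:2309.09129, 2023.
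\bibitem[Chen et~al.(2025)]{chen} Y.~Chen, X.~Sun, and D.~Du. Causal discovery via quantile partial effect. arXiv:2509.12981, 2025.
\bibitem[Heyde(1970)]{heyde} C.~C. Heyde. Characterization of the normal law by the symmetry of a certain conditional distribution. \emph{Sankhy\=a A}, 32, 1970.
\bibitem[Hoyer et~al.(2008)]{hoyer} P.~Hoyer, D.~Janzing, J.~Mooij, J.~Peters, and B.~Sch\"olkopf. Nonlinear causal discovery with additive noise models. \emph{NeurIPS}, 2008.
\bibitem[Immer et~al.(2023)]{immer} A.~Immer, C.~Schultheiss, J.~E. Vogt, B.~Sch\"olkopf, P.~B\"uhlmann, and A.~Marx. On the identifiability and estimation of causal location-scale noise models. \emph{ICML}, 2023.
\bibitem[Khemakhem et~al.(2021)]{khemakhem} I.~Khemakhem, R.~Monti, R.~Leech, and A.~Hyv\"arinen. Causal autoregressive flows. \emph{AISTATS}, 2021.
\bibitem[Klippert and Marx(2025)]{klippert} D.~Klippert and A.~Marx. Skewness-robust causal discovery in location-scale noise models. arXiv:2511.14441, 2025.
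\bibitem[Lin et~al.(2025)]{lin} Y.~Lin, Y.~Huang, W.~Liu, H.~Deng, I.~Ng, K.~Zhang, M.~Gong, Y.-A. Ma, and B.~Huang. A skewness-based criterion for addressing heteroscedastic noise in causal discovery. \emph{ICLR}, 2025. arXiv:2410.06407.
\bibitem[Peters et~al.(2014)]{peters} J.~Peters, J.~Mooij, D.~Janzing, and B.~Sch\"olkopf. Causal discovery with continuous additive noise models. \emph{JMLR}, 15, 2014.
\bibitem[Rolland et~al.(2022)]{rolland} P.~Rolland et~al. Score matching enables causal discovery of nonlinear additive noise models. \emph{ICML}, 2022.
\bibitem[Strobl and Lasko(2023)]{strobl} E.~V. Strobl and T.~A. Lasko. Identifying patient-specific root causes with the heteroscedastic noise model. \emph{Journal of Computational Science}, 2023.
\bibitem[Xi et~al.(2025)]{xi} J.~Xi, H.~Dance, P.~Orbanz, and B.~Bloem-Reddy. Distinguishing cause from effect with causal velocity models. arXiv:2502.05122, 2025.
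\bibitem[Xia et~al.(2026)]{xia} X.~Xia, L.~Chen, Y.~Hu, and C.~Li. Learning a directed acyclic graph with additive heteroscedastic errors. arXiv:2605.26515, 2026.
\bibitem[Zhang and Hyv\"arinen(2009)]{zhang} K.~Zhang and A.~Hyv\"arinen. On the identifiability of the post-nonlinear causal model. \emph{UAI}, 2009.
\end{thebibliography}

\appendix

\section{Proofs of Lemma~\ref{lem:sym} and Proposition~\ref{prop:dense}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
The density $p(\cdot\mid x_{-j})$ is proportional to the factor of node $j$ times the factors of its children. The former depends continuously on $x_{-j}$ in $L^1$, by Scheff\'e's lemma. The latter are bounded and continuous. So $x_{-j}\mapsto p(\cdot\mid x_{-j})$ is continuous in $L^1$. Since these densities are positive, their median is continuous, and the set of $x_{-j}$ at which they are symmetric is closed.

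Next, $pS_j^3=27(\partial_{x_j}p^{1/3})^3$. Hence $\CS_j=0$ if and only if, for almost every $x_{-j}$, the function $\partial_{x_j}p^{1/3}$ is odd about the median. This says that $p$ is symmetric about the median. A closed set of full measure is the whole space.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
Choose $h\in C_c^\infty(\R)$ with $\int(h')^3=1$, and put $h_{A,\epsilon}(x)=A\epsilon^{2/3}h(x/\epsilon)$. For the cause proportional to $p_Xe^{h_{A,\epsilon}}$, the third moment of the score is a positive multiple of
\[
\iint(S_x+h_{A,\epsilon}')^3e^{h_{A,\epsilon}}p\,dx\,dy .
\]
This is continuous in $A$, and it tends to $\E[S_x^3]+A^3p_X(0)$ as $\epsilon\to0$. Indeed, the cross terms tend to zero by H\"older's inequality: $\int|h'_{A,\epsilon}|^3p_X$ stays bounded, while the integral of $|S_x|^3p$ over the shrinking support tends to zero.

The limit has opposite signs at $A=\pm A_0$ for large $A_0$. So for every small $\epsilon$ the moment vanishes at some $A\in[-A_0,A_0]$. If $\E[S_x^3]\ne0$, then $A\ne0$, and different $\epsilon$ give different causes. If $\E[S_x^3]=0$, first make it nonzero by a perturbation with $A=1$ and small $\epsilon$.
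\end{proof}

\section{Two Supporting Lemmas}

For a function $h$ on $\R$, put
\[
\Delta_th(x)=h(t-x)-h(x).
\]
We write $h\simeq h^*$ if $h-h^*$ is constant in $x$, and $\Delta_th'$ always means $\Delta_t(h')$. We use two elementary facts.
\begin{itemize}
\item If $\Delta_th=\Delta_{t'}h=0$, then $t-t'$ is a period of $h$. So a nonconstant continuous function has a discrete set of centres, and has at most one if $e^h$ is integrable.
\item The set $\V$ is closed under locally uniform limits, because $h\in\V$ exactly when the distributions $h'$ and $h'''$ are linearly dependent.
\end{itemize}

\begin{lemma}\label{lem:pencil}
Let $\phi,\psi\in C^\infty(\R)$ be linearly independent modulo constants. If $\Delta_t\phi$ and $\Delta_t\psi$ are linearly dependent for every $t$ in a nonempty open interval, then $\phi,\psi\in\V$.
\end{lemma}

\begin{proof}
It suffices to treat $\phi$. On a subinterval we have $\Delta_t\phi\ne0$, so $\Delta_t\psi+\mu(t)\Delta_t\phi=0$ with $\mu$ smooth. If $\mu$ were constant, $\psi+\mu\phi$ would have an interval of centres and be constant. So we may shrink the interval until $\mu'\ne0$.

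Use independent variables $x,u$ with $t=x+u$, and put $\delta=\phi(x)-\phi(u)$. Applying $\partial_x\partial_u$ to $\psi(x)-\psi(u)+\mu(t)\delta=0$ gives
\begin{equation}\label{eq:nu}
\phi'(x)-\phi'(u)+\nu(t)\delta=0,\qquad\nu=\mu''/\mu'.
\end{equation}
Applying $\partial_x\partial_u$ again and using \eqref{eq:nu} gives $(\nu''-\nu\nu')\delta=0$, so $\nu''=\nu\nu'$. The first two $x$-derivatives of \eqref{eq:nu} are
\[
\phi''+\nu\phi'+\nu'\delta=0,\qquad\phi'''+\nu\phi''+2\nu'\phi'+\nu''\delta=0,
\]
with the derivatives of $\phi$ evaluated at $x$. Subtracting $\nu$ times the first from the second gives $\phi'''=(\nu^2-2\nu')\phi'$. For fixed $t$, this holds at every $x\in\R$.
\end{proof}

\begin{lemma}\label{lem:web}
Let $M(x,s,t)$ and $g(s,t)$ be smooth for $x\in\R$ and $(s,t)$ near a point $P$. Assume that $M_{st}=0$ and that $g_sg_tg_{st}\ne0$ at $P$. Suppose that, for every $\xi\in\R$, the function $M(g+\xi,s,t)+M(g-\xi,s,t)$ vanishes to infinite order at $P$. Then $M(\cdot,P)$ and $M_{xx}(\cdot,P)$ are linearly dependent.
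\end{lemma}

\begin{proof}
\emph{Coordinates.} Let $w$ be a local first integral of $g_t\partial_s+g_s\partial_t$ with $dw\ne0$. After a change of sign, $\rho:=w_s/g_s=-w_t/g_t>0$. Then $(g,w)$ are local coordinates, and
\[
g_s\,ds-g_t\,dt=\rho^{-1}dw,\qquad M_s\,ds-M_t\,dt=\rho M_w\,dg+\rho^{-1}M_g\,dw .
\]
Taking exterior derivatives, and using $g_{st}\ne0$ and $M_{st}=0$, gives $\rho_g\ne0$ and
\begin{equation}\label{eq:wave}
\partial_g(\rho^{-1}M_g)=\partial_w(\rho M_w).
\end{equation}
Put $R=\rho^2$. An increasing reparametrization of $w$ multiplies $R$ by any prescribed positive smooth function of $w$. We may therefore assume that $R_g$ is the constant $1$ or $-1$ along the line $g=g(P)$.

\emph{Separation by parity.} From now on, identities are identities of formal Taylor series at $P$, whose coefficients may be smooth functions of $\xi$. By hypothesis, $H(\xi,g,w)=M(g+\xi,g,w)$ is odd in $\xi$. Equation \eqref{eq:wave} becomes
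\[
\partial_g(\rho^{-1}H_g)+\rho^{-1}H_{\xi\xi}-\partial_w(\rho H_w)
=\partial_\xi\big[\partial_g(\rho^{-1}H)+\rho^{-1}H_g\big].
\]
The left side is odd in $\xi$ and the right side is even, so both vanish. The bracket is then odd and constant in $\xi$, hence zero. This gives $H=\rho^{1/2}U(\xi,w)$. Substituting in the left side,
\begin{equation}\label{eq:U}
U_{\xi\xi}=RU_{ww}+R_wU_w+WU,\qquad
W=\frac{R_{ww}}4-\frac{R_w^2}{16R}-\frac{R_{gg}}{4R}+\frac{5R_g^2}{16R^2}.
\end{equation}
Differentiate \eqref{eq:U} in $g$ and set $g=g(P)$, where $R_g=\pm1$ and $R_{gw}=0$. We obtain $U_{ww}=e(w)U$ for a scalar series $e$. Thus
\begin{equation}\label{eq:U2}
U_{\xi\xi}=R_wU_w+(W+eR)U.
\end{equation}

\emph{Conclusion.} Suppose that $U$ and $U_{\xi\xi}$ are linearly independent functions of $\xi$ at $P$. By \eqref{eq:U2}, $R_w(P)\ne0$, and $U,U_w$ are independent at $P$. Cramer's rule at two values of $\xi$ now shows that $R_w$ and $W+eR$ do not depend on $g$. Hence $R=\theta(g)+\zeta(w)$, with $\theta'\zeta'\ne0$ at $P$, and $W+eR=j(w)$. Multiplying the last equation by $16R^2$ gives
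\[
5\theta'^2-4R\theta''=R\big[\zeta'^2+(16j-4\zeta'')R-16eR^2\big].
\]
Take $\theta$ and $\zeta$ as the variables, and write $F_0(\theta)=5\theta'^2$ and $F_1(\theta)=4\theta''$. Then
\[
F_0(\theta)-(\theta+\zeta)F_1(\theta)=(\theta+\zeta)B(\theta,\zeta),
\]
where $B$ is a polynomial in $\theta$ whose coefficients are series in $\zeta-\zeta(P)$. Differentiating in $\zeta$ shows that $F_1$ is a polynomial, and then so is $F_0$. The identity is thus polynomial in $\theta$, and we may substitute $\theta=-\zeta$. This gives $F_0=0$, which contradicts $\theta'\ne0$ at $P$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Part 1 follows from Lemma~\ref{lem:sym}, and so does the fact that (E) and (Q) imply $\CS_x=0$. We prove the converse outside a countable set. The symmetry of $k$ is not used.

Write $K=\log k$ and $L=\log p_X+K$. Call the cause \emph{undetected} if $\CS_x(p)=0$. By Lemma~\ref{lem:sym}, there is then a continuous $\gamma$, twice the conditional median, such that
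\begin{equation}\label{eq:refl}
L(\gamma(y)-x,y)=L(x,y).
\end{equation}
Each $e^{L(\cdot,y)}$ is integrable. So $L_x(\cdot,y)\not\equiv0$, and $\gamma(y)/2$ is the only centre of $L(\cdot,y)$.

\subsection*{Step 1: a two-parameter formula}

Apply the implicit function theorem to \eqref{eq:refl} at a point where $L_x\ne0$. It shows that $\gamma\in C^1$. Differentiating in $y$, and using $L_x(\gamma-x,y)=-L_x(x,y)$, gives
\begin{equation}\label{eq:key}
\gamma'(y)\,L_x(\cdot,y)=\Delta_{\gamma(y)}K_y(\cdot,y).
\end{equation}
Suppose that $\gamma'(y_0)\ne0$. Let $\Phi$ be an antiderivative of $K_y(\cdot,y_0)$, and put $z=(t,\tau)=(\gamma(y_0),1/\gamma'(y_0))$. Integrating \eqref{eq:key} in $x$,
\begin{equation}\label{eq:az}
\log p_X\simeq a_z,\qquad a_z(x):=-K(x,y_0)-\tau\,[\Phi(x)+\Phi(t-x)].
\end{equation}
Let $\mathcal Z(y_0)\subset\R^2$ be the set of all $z$ that arise in this way from undetected causes. Each $z$ determines its cause. Define $\mathcal C(k)$ as the set of causes that correspond to an isolated point of $\mathcal Z(y_0)$ for some rational $y_0$. This set is countable.

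Now fix an undetected cause outside $\mathcal C(k)$. If $\gamma$ is constant, we are in the mirror case, so (Q) holds. Otherwise choose a rational $y_0$ with $\gamma'(y_0)\ne0$, and let $z_0=(t,\tau)$ be the parameter of the cause. There are $z_n\in\mathcal Z(y_0)$ with
\[
0<\epsilon_n:=|z_n-z_0|\to0,\qquad(z_n-z_0)/\epsilon_n\to v
\]
for some unit vector $v$. Ignoring additive constants, write $L=a_{z_0}+K$ and $L_n=a_{z_n}+K$, and let $\gamma_n$ be the function in \eqref{eq:refl} for $L_n$. Locally uniformly in $x$,
\[
\psi_n:=(a_{z_n}-a_{z_0})/\epsilon_n\ \longrightarrow\ \phi:=\partial_va_z|_{z_0}.
\]
At $z_0$, the function $\partial_\tau a=L(\cdot,y_0)/\tau$ is nonconstant and is annihilated by $\Delta_t$, whereas $\Delta_t\partial_ta=L_x(\cdot,y_0)\ne0$. Therefore
\begin{equation}\label{eq:imm}
\partial_ta\text{ and }\partial_\tau a\text{ are linearly independent modulo constants at }z_0 .
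\end{equation}
In particular, $\phi$ is nonconstant.

\subsection*{Step 2: the first variation}

We claim that $\gamma_n(y)\to\gamma(y)$ for every $y$. This holds at $y_0$. If it failed at $y$, the intermediate value theorem would give $\delta>0$ and, along a subsequence, points $y_n$ between $y_0$ and $y$ with $|\gamma_n(y_n)-\gamma(y_n)|=\delta$. Since $L_n\to L$ locally uniformly, $L(\cdot,y_*)$ would have two centres at a limit point $y_*$ of $(y_n)$. This proves the claim.

The symmetries of $L$ and $L_n$ give
\[
L(x,y)-L\big(x-(\gamma_n(y)-\gamma(y)),y\big)=\epsilon_n\Delta_{\gamma_n(y)}\psi_n(x).
\]
Taking $x$ with $L_x(x,y)\ne0$ shows that $G(y)=\lim(\gamma_n(y)-\gamma(y))/\epsilon_n$ exists. Passing to the limit at every $x$,
\begin{equation}\label{eq:first}
G(y)\,L_x(\cdot,y)=\Delta_{\gamma(y)}\phi .
\end{equation}
This identity shows that $G$ is continuous. Also $G\not\equiv0$, because $\phi$ is nonconstant and the range of $\gamma$ contains an interval. In Steps 3 to 6 we prove that
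\begin{equation}\label{eq:dich}
G\text{ is constant}\qquad\text{or}\qquad\phi\in\V .
\end{equation}

Let us see that this gives the theorem. Let $\Psi$ be an antiderivative of $\phi$. If $G$ is constant, integrating \eqref{eq:first} gives (E) with $\varphi=e^{-\Psi/G}$.

Suppose instead that $\phi\in V_\lambda$, so that $\phi''\simeq\lambda\phi$. Where $G(y)\ne0$, the function $u=L_x(\cdot,y)$ is odd about $\gamma(y)/2$ and solves $u''=\lambda u$. Integrability of $e^{L(\cdot,y)}$ forces $\lambda=\omega^2\ge0$ and $L(\cdot,y)\simeq-A(y)C_\omega(\cdot-\gamma(y)/2)$ with $A(y)>0$. Where $G(y)=0$, the point $\gamma(y)/2$ is a centre of $\phi$. A nonconstant element of $V_{\omega^2}$ is not periodic, so it has at most one centre. Thus (Q) holds.

\subsection*{Step 3: smoothing}

Assume that $G$ is nonconstant. Fix a compact interval $I$, with $y_0$ in its interior, on which $G$ is nonconstant. Convolve all functions of $x$ with an even, smooth, compactly supported probability density, leaving $\gamma$, $\gamma_n$ and $G$ unchanged. Convolution commutes with $\partial_x$ and with every $\Delta_t$, so the symmetries, the formula for $a_z$ and \eqref{eq:first} persist.

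If the support of the kernel is small, compactness ensures that still $L_x(\cdot,y)\not\equiv0$ for all $y\in I$. Then \eqref{eq:imm} persists as well. Since $\V$ is closed, it suffices to prove that each such smoothed $\phi$ lies in $\V$.

We may therefore assume that $a_z(x)$ is smooth in $(z,x)$ and that $K$ is smooth in $x$. Integrability will not be used again. \emph{Suppose, for a contradiction, that $\phi\notin\V$.} We first show that
\begin{equation}\label{eq:flat}
G\text{ is constant on every interval }J\subset I\text{ on which }\gamma\text{ is constant.}
\end{equation}
Suppose that $\gamma=t_1$ on $J$ and that $G$ is nonconstant there. By \eqref{eq:first}, $\Delta_{t_1}\phi\ne0$, the function $G$ has no zero on $J$, and $L(\cdot,y)\simeq L_*/G(y)$ on $J$ for a fixed nonconstant function $L_*$.

Since $\Delta_{t_1}L_*=0\ne\Delta_{t_1}\phi$, the functions $L_*$ and $\phi$ are independent modulo constants. Hence so are $L_*$ and $\psi_n$ for large $n$. For large $n$, $\gamma_n$ is also nonconstant on $J$, and
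\[
\Delta_{\gamma_n(y)}\big(L_*/G(y)+\epsilon_n\psi_n\big)=0\qquad(y\in J).
\]
Lemma~\ref{lem:pencil} gives $\psi_n\in\V$, and so $\phi\in\V$. This contradiction proves \eqref{eq:flat}.

\subsection*{Step 4: a deformation to infinite order}

For $y\in I$ choose $x_y$ with $L_x(x_y,y)\ne0$. The implicit function theorem gives a smooth $\Gamma_y(z)$ near $z_0$, with $\Gamma_y(z_0)=\gamma(y)$, such that
\[
D_{x,y}(z):=\Delta_{\Gamma_y(z)}\big(a_z+K(\cdot,y)\big)(x)
\]
vanishes for $x=x_y$. By local uniqueness, $\Gamma_y(z_n)=\gamma_n(y)$ for large $n$. For those $n$, we have $D_{x,y}(z_n)=0$ for every $x$.

The derivative of $D_{x,y}$ at $z_0$ in a direction $u$ is $\Delta_{\gamma(y)}\partial_ua(x)-\partial_u\Gamma_y\,L_x(x,y)$. Take $u$ independent of $v$. If this derivative vanished for all $x$ and all $y\in I$, then $\Delta_{\gamma(y)}\partial_ua$ and $\Delta_{\gamma(y)}\phi$ would both be multiples of $L_x(\cdot,y)$. By \eqref{eq:imm} and Lemma~\ref{lem:pencil}, we would get $\phi\in\V$.

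So some $D_{x,y}$ has nonzero gradient at $z_0$. Near $z_0$ its zero set is a smooth curve $z(s)$, which contains $z_n$ for large $n$. We parametrize it so that $z(0)=z_0$ and $z'(0)=v$; then $z_n=z(s_n)$ with $s_n/\epsilon_n\to1$. A smooth function of $s$ that vanishes at all but finitely many $s_n$ vanishes to infinite order at $0$. This applies to $D_{x,y}(z(s))$ for every $x$ and every $y\in I$.

Put $\alpha_s=a_{z(s)}$ and $\chi=\partial_s^2\alpha_s|_{s=0}$. The first derivative of $\Gamma_y(z(s))$ at $0$ is $G(y)$; call the second $G_2(y)$. With $\tilde x=\gamma(y)-x$, the vanishing of the second derivative of $D_{x,y}(z(s))$ reads
\[
\Delta_\gamma\chi(x)+2G\phi'(\tilde x)+G^2L_{xx}(\tilde x,y)+G_2L_x(\tilde x,y)=0 .
\]
By \eqref{eq:first}, $GL_{xx}(\tilde x,y)=-\phi'(x)-\phi'(\tilde x)$. Therefore
\begin{equation}\label{eq:second}
\Delta_{\gamma(y)}\chi+G(y)\,\Delta_{\gamma(y)}\phi'=G_2(y)\,L_x(\cdot,y)\qquad(y\in I).
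\end{equation}

\subsection*{Step 5: $G$ is locally a smooth nonconstant function of $\gamma$}

Let $\Omega$ be the open set of $t$ for which $\Delta_t\phi$ and $\Delta_t\phi'$ are linearly independent. The functions $\phi$ and $\phi'$ are independent modulo constants, since $\phi'\simeq c\phi$ would give $\phi\in V_{c^2}$. By Lemma~\ref{lem:pencil}, $\Omega$ is dense.

If $y\in I$ and $\gamma(y)\in\Omega$, then $G(y)\ne0$ by \eqref{eq:first}, and the right side of \eqref{eq:second} is a multiple of $\Delta_{\gamma(y)}\phi$. Choose a nonempty open interval $J\subset\Omega\cap\gamma(I)$. Cramer's rule applied to \eqref{eq:second} gives a smooth, nowhere zero function $\mu$ on $J$ such that $G(y)=\mu(\gamma(y))$ whenever $y\in I$ and $\gamma(y)\in J$.

Suppose that $\mu$ is a constant $\mu_0$. Lemma~\ref{lem:pencil}, applied to $\phi$ and $\chi+\mu_0\phi'$, then forces $\chi+\mu_0\phi'\simeq c\phi$ for some $c$. By \eqref{eq:second}, $G(y)=\mu_0$ for all $y\in I$ with $\gamma(y)\in\Omega$. Consider a component of the nonempty set $\{y\in I:G(y)\ne\mu_0\}$. Its image under $\gamma$ is connected and misses the dense set $\Omega$, so it is a point. By \eqref{eq:flat}, $G$ is constant on this component. But $G=\mu_0$ at one of its endpoints, a contradiction. So we may shrink $J$ until $\mu'\ne0$ on $J$.

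\subsection*{Step 6: the contradiction}

For $t\in J$ and small $s$, define the smooth function
\[
\mathcal L(x,s,t)=\alpha_s(x)-\alpha_0(x)-\frac{\Psi(x)+\Psi(t-x)}{\mu(t)} .
\]
It satisfies $\mathcal L_{st}=0$. If $y\in I$ and $\gamma(y)=t$, then $\mathcal L(\cdot,s,t)\simeq\alpha_s+K(\cdot,y)$ by \eqref{eq:first}.

Fix $t_0\in J$ and a point $x_0$ with $\mathcal L_x(x_0,0,t_0)\ne0$. Let $g(s,t)$ be the smooth solution of $\Delta_{2g}\mathcal L(\cdot,s,t)(x_0)=0$ near $(0,t_0)$ with $g(0,t)=t/2$. As in Step 4, for each $t=\gamma(y)$ near $t_0$ we have $2g(s_n,t)=\gamma_n(y)$ for large $n$. Consequently all $s$-derivatives of
\[
\mathcal L(2g(s,t)-x,s,t)-\mathcal L(x,s,t)
\]
vanish at $s=0$, for all $x$ and all $t$ near $t_0$. All mixed derivatives therefore vanish there too. Moreover, at $(0,t_0)$,
\[
g_t=\tfrac12,\qquad g_s=\tfrac12\mu(t_0)\ne0,\qquad g_{st}=\tfrac12\mu'(t_0)\ne0 .
\]
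So Lemma~\ref{lem:web} applies to $M=\mathcal L_x$. Since $M(\cdot,0,t_0)=\Delta_{t_0}\phi/\mu(t_0)$, it shows that $\Delta_{t_0}\phi$ and $\Delta_{t_0}\phi''$ are linearly dependent.

This holds for every $t_0\in J$. If $\phi$ and $\phi''$ are independent modulo constants, Lemma~\ref{lem:pencil} gives $\phi\in\V$. Otherwise $\phi''\simeq\lambda\phi$, and again $\phi\in\V$. This contradiction proves \eqref{eq:dich} and the theorem.\qed

\begin{proof}[Proof that \eqref{eq:test} implies rigidity]
Under (E), we have $h_y\simeq\gamma'(y)(\log\varphi)'(\gamma(y)-\cdot)$. So every $h_{y'}$ is an affine function of a translate of any nonconstant $h_y$. Under (Q), $h_y\in V_{\omega^2}$ on the open set $\{y:\gamma(y)\ne2c\}$, and hence on its closure. At every other $y$, the function $h_y$ is symmetric about $c$. Both conclusions contradict \eqref{eq:test}.
\end{proof}

\section{Proof of Theorem~\ref{thm:explicit}}\label{app:explicit}

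All the listed cases have form (E) or (Q), so $\CS_x=0$ in them. Conversely, let the cause be undetected. If $\gamma$ is constant, we are in the mirror case. Assume therefore that $\gamma'\ne0$ on an open interval $J$.

\medskip\noindent\textbf{Part 1.} For $y_0\in J$, \eqref{eq:key} shows that $L_x(\cdot,y_0)$ is bounded. Hence $p_X(x)\ge p(x,y_0)/\sup k\ge c\,e^{-C|x|}$ for some $c,C>0$. This contradicts the moment assumption.

\medskip\noindent\textbf{Part 2.} Let $\ell=\log q$, an even polynomial of degree $n\ge2$ with negative leading coefficient, and let $\alpha=\log p_X$. Write
\[
L(x,y)=\sum_{i=0}^nv_i(x)y^i .
\]
Here $v_n$ and $v_{n-1}$ are nonzero constant multiples of $\sigma^{-n}$ and $f\sigma^{-n}$.

\emph{The $v_i$ are exponential polynomials.} Write \eqref{eq:key} at $n+1$ points of $J$ and invert the Vandermonde matrix. Each $v_i'$ is then a linear combination of the $v_j$ and their reflections. By induction the $v_i$ are smooth, and so is $\gamma$.

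Differentiate \eqref{eq:refl} $n+1$ times in $y$. The right side vanishes. The left side is $\gamma'(y)^{n+1}\sum_iv_i^{(n+1)}(\tilde x)y^i$, where $\tilde x=\gamma(y)-x$, plus a combination of lower derivatives of the $v_i$ at $\tilde x$ with coefficients depending only on $y$. The point $\tilde x$ is arbitrary. Using $n+1$ values of $y$ again, we find that the vector $v=(v_i)$ solves a system $v^{(n+1)}=\sum_{j\le n}B_jv^{(j)}$ with constant matrices. Thus
\[
L(x,y)=\sum_{\lambda\in\Lambda}P_\lambda(x,y)e^{\lambda x},
\]
where the $P_\lambda$ are nonzero polynomials and $\Lambda\subset\mathbb C$ is finite and closed under conjugation.

\emph{The scale is constant.} By \eqref{eq:refl},
\[
e^{\lambda\gamma(y)}P_\lambda(\gamma(y)-x,y)=P_{-\lambda}(x,y).
\]
Comparing leading coefficients in $x$ shows that $e^{\lambda\gamma(y)}$ is a rational function of $y$, outside a finite set. So for each nonzero $\lambda\in\Lambda$, the function $\lambda\gamma'$ is the logarithmic derivative of a nonconstant rational function. It has a complex pole, and all its residues are nonzero integers.

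If some $P_\lambda$ has positive degree in $x$, comparing sums of roots shows that $\gamma$ is rational. Then $\gamma'$ has zero residues, so $\Lambda=\{0\}$. Otherwise all $P_\lambda$ are constant in $x$. The residues show that the nonzero exponents are rational multiples of one another. Being closed under conjugation, they are all real or all imaginary. Imaginary exponents would make $L(\cdot,y)$ bounded, contradicting integrability.

Hence either all $v_i$ are polynomials, or all are linear combinations of real exponentials. In both cases the bounded function $v_n$ is constant. So $\sigma$ is constant, and we rescale $Y$ so that $\sigma=1$. It follows that $f$ and $\alpha=v_0-\ell(-f)$ are both polynomials or both sums of real exponentials.

\emph{The mean is affine.} By \eqref{eq:key}, $f$ is nonconstant. Fix $y\in J$, and let $x$ tend to an end of $\R$ at which $|f|$ has its largest order of growth. There $|f(x)|\to\infty$ and $f(\gamma(y)-x)=O(|f(x)|)$. Also $\alpha\to-\infty$, by integrability. Therefore $|L|\ge c|f|^n$ eventually, while \eqref{eq:key} gives $L_x=O(|f|^{n-1})$. Thus
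\[
L_x/L=O(1/|f|).
\]
For a sum of exponentials that is unbounded at this end, $L_x/L$ has a nonzero limit. For a polynomial it is asymptotic to $\deg L/x$. So we are in the polynomial case and $\deg f=1$. After an affine change of $X$, we have $f(x)=x$.

\emph{The linear case.} Now \eqref{eq:key} reads
\[
\gamma'(y)\,[\alpha'(x)+\ell'(x-y)]=\ell'(x+y-\gamma(y))+\ell'(x-y).
\]
The right side has degree $n-1$ in $x$, with a leading coefficient that does not depend on $y$. So $\deg\alpha\le n$ and $\gamma(y)=\beta y+\delta$ with $\beta\ne0$. If $n=2$, we obtain case (b). If $n\ge4$, rewrite the identity as
\[
\beta\alpha'(x)=\ell'\big(x-\delta+(1-\beta)y\big)+(1-\beta)\ell'(x-y).
\]
If $\beta\ne1$, differentiating in $y$ gives $\ell''(x-\delta+(1-\beta)y)=\ell''(x-y)$. Since $\ell''$ is not periodic, this forces $\beta=2$ and $\delta=0$. Then $\alpha'=0$, which is impossible. Hence $\beta=1$ and $\alpha'(x)=\ell'(x-\delta)$, which is case (c).\qed

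\section{Proofs of Corollary~\ref{cor:dag} and Proposition~\ref{prop:latent}}\label{app:dag}

\begin{proof}[Proof of Corollary~\ref{cor:dag}]
We reduce to two variables by conditioning, in the manner of \citet{peters}. For ancestral $A$ we have $p_A=\prod_{i\in A}k_i$. If $j$ has no child in $A$, its conditional density given the other variables is $k_j$, which is symmetric.

Otherwise let $i$ be the last child of $j$ in $A$ in a topological order. Fix the other parents of $i$ at the values of the slice in the hypothesis, and fix the remaining variables of $A\setminus\{i,j\}$ at zero. Among the factors that involve $x_j$, only $k_i$ involves $x_i$. So the conditional density of $X_j$ is that of a cause given its effect $X_i$, where the mechanism is the slice and the cause density is proportional to
\begin{equation}\label{eq:eff}
k_j\prod_{l\in A\setminus\{i\}:\ j\in\pa(l)}k_l .
\end{equation}
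As a function of $x_j$, this product is positive, $C^1$ and integrable.

Suppose that $\CS_j(p_A)=0$. By Lemma~\ref{lem:sym}, the cause \eqref{eq:eff} is undetected. For a rigid slice, Theorem~\ref{thm:main} places it in a countable set. Given $f_j$, $\sigma_j$ and the factors of the children, each member of that set determines at most one $q_j$. Let $\mathcal C_j$ collect these densities over the finitely many $A$. Under the second hypothesis of the corollary, part 2 of Theorem~\ref{thm:explicit} shows that the slice has no undetected cause at all.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:latent}]
The function $k=p/p_X$ is positive and $C^1$. For almost every $x$,
\[
k(y\mid x)=\E\big[\sigma^{-1}q\big((y-F)/\sigma\big)\,\big|\,X=x\big].
\]
This is symmetric about $f(x)$ and bounded by $\|q\|_\infty/r$. The logarithm of the integrand is Lipschitz in $y$ with constant $\|q'/q\|_\infty/r$, and hence so is $\log k$. By continuity these three properties hold for every $x$.

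Symmetry gives $\CS_y(p)=0$. Boundedness and the Lipschitz bound are all that the proof of part 1 of Theorem~\ref{thm:explicit} uses about a positive $C^1$ kernel. So $\CS_x(p)=0$ would imply the mirror case. Then $p_X$ and $f$ would be symmetric about a common point, contrary to the hypothesis.
\end{proof}

\end{document}
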